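\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}{\bm{\beta}}

\begin{document}

\title{On Tests of Exact Size in Autoregression with Outliers:\\ the Exceptional Role of Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown coefficients $\bb$ is observed with independent additive outliers of unknown intensity and distribution. Boldin's symmetrized Pearson test of normality has a limiting level close to $\alpha$ when the intensity is a small multiple of $n^{-1/2}$. We ask whether the size can be \emph{equal} to $\alpha$, for every sample size $n$ and every outlier distribution. For normality it can. We construct a randomized test whose size is exactly $\alpha$ for every stationary Gaussian sequence and every intensity. For $\bb\ne\bm0$ it is consistent against every non-normal innovation law. For bounded mean-zero shocks added to a fraction $\rho$ of the innovations, it attains the detection boundary $n^{1/2}\rho|\bb|\to\infty$, which no test of exact size can improve. In contrast, suppose that the hypothesis is the scale family of a non-normal law with all moments finite. Then every test of exact size has power at most $2\alpha$, at every $n$, against every stationary alternative with a density. For symmetric laws and $\alpha\le1/2$ the constant $2$ is sharp.

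\section{Introduction and statement of the problem}

Many standard procedures for autoregression owe their optimality to normal innovations, so this assumption has to be checked. Real series contain gross errors, and a check is informative only if these errors do not distort its level. The subject of this paper is how completely that distortion can be removed.

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\Z,\quad p\ge1 .
\end{equation}
The innovations $\e_t$ are i.i.d.\ with distribution function $G$, zero mean and finite positive variance. The vector $\bb=(\beta_1,\dots,\beta_p)^T$ lies in the stationarity region, that is, $1-\sum\beta_jz^j\neq0$ for $|z|\le1$. None of $G$, $\bb$, $\nu$ is known. The data are
\begin{equation}\label{obs}
y_t=v_t+\eta_t,\qquad \eta_t=z_t\xi_t,\qquad t=1-p,\dots,n .
\end{equation}
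Here the $z_t$ are i.i.d.\ Bernoulli variables with mean $\gamma_n=\min(1,\gamma n^{-1/2})$, and the $\xi_t$ are i.i.d.\ with law $\Pi$. The sequences $\{v_t\}$, $\{z_t\}$, $\{\xi_t\}$ are independent, and $\gamma\ge0$ and $\Pi$ are unknown. This is the additive outlier scheme \cite{Fox,MY} in the form used in \cite{B1,BP}. For a given $G_0$ with zero mean and finite positive variance, the hypothesis is
$$
H_{G_0}\colon\ G(x)\in\{G_0(x/\theta),\ \theta>0\}.
$$
The standard normal $G_0=\Phi$ gives the hypothesis of normality $H_\Phi$.

Boldin and Petriev \cite{BP} tested $H_\Phi$ for $\nu=0$ by a Pearson statistic computed from residuals. Boldin \cite{B1} handled an unknown $\nu$ by symmetrizing this statistic. The limiting level $\alpha(\gamma,\Pi)$ of his test depends on the outliers, but
\begin{equation}\label{qual}
\sup_\Pi|\alpha(\gamma,\Pi)-\alpha|\to0,\qquad\gamma\to0 .
\end{equation}
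The local power of this test was found in \cite{B3}. A parallel theory for a known symmetric $G_0$ is given in \cite{B2}, so robustness in the sense of \eqref{qual} is not peculiar to the normal law.

Our aim is to find out when both limits, in $n$ and in $\gamma$, can be dropped from \eqref{qual}. A test is a Borel function $T\colon\R^{n+p}\to[0,1]$, the probability of rejection. Fix $0<\alpha<1$. We call $T$ \emph{exact} for $H_{G_0}$ if, for some $\Gamma>0$,
\begin{equation}\label{exact}
\E T=\alpha\quad\text{under $H_{G_0}$, for all $\bb,\ \nu,\ \theta,\ \Pi$ and all $\gamma\le\Gamma$.}
\end{equation}
In classical terms, $T$ is similar. Our bounds on power concern this class only. They do not restrict conservative tests or tests whose size merely tends to $\alpha$.

Two known devices come close to \eqref{exact} for $H_\Phi$. Randomization of Fourier phases \cite{The} is exact for circular Gaussian sequences \cite{Chan}. It is not exact for ordinary stationary ones \cite{Mam}, and it does not preserve the law of the outliers. Time reversal preserves both the Gaussian sequence and the outliers, and it is sensitive to non-normality \cite{Weiss}. But it supplies only one copy of the sample, so the resulting randomization test has power at most $2\alpha$. We know of no consistent exact test in the literature on the scheme \eqref{ar}--\eqref{obs}.

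We get past $2\alpha$ by applying one of many linear filters to the data. Under $H_\Phi$ the output has the same law for all the filters. Under the alternative it reveals which filter was used. This gives an exact test (Theorem~\ref{size}) which is consistent when $\bb\ne\bm0$ (Theorem~\ref{power}). Against bounded innovation shocks its rate is the best possible for exact tests (Theorem~\ref{lower}). For every non-normal $G_0$ with all moments finite, no exact test has power above $2\alpha$ against any stationary alternative with a density (Theorem~\ref{barrier}).

The construction borrows three ideas. Reversing a factor of a polynomial is the classical way to obtain homometric sequences, that is, sequences with equal autocorrelations \cite{RS}. Non-Gaussian linear processes carry information about phase \cite{LR}. Calibration by guessing a hidden random label goes back to Fisher's tea-tasting experiment and underlies the lineup protocol of \cite{Buja}.

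The statements and their proofs are in Section 2.

\section{Main results}

\subsection{An exact test for $H_\Phi$}

Fix an integer $d$ with $2^{-d}\le\alpha$ and put
$$
k=d+2,\qquad L=\lfloor n/3^k\rfloor,\qquad K=\Big\lfloor\frac{L}{kp(p+1)}\Big\rfloor,\qquad D_j=3^{j-1}L,\quad j=1,\dots,k .
$$
If $K=0$, our test is $T_n^*\equiv\alpha$. Let $K\ge1$. A \emph{key} is a vector $e\in\{0,1\}^k$ with $e_{d+1}=0$ and $e_{d+2}=1$. For each of the $2^d$ keys define
\begin{equation}\label{filter}
X_t^e=\sum_{m\in\{0,1\}^k}2^{\#\{j:\,m_j\ne e_j\}}\;y_{t+m_1D_1+\dots+m_kD_k}.
\end{equation}
The transfer polynomial of this filter is a product of $k$ factors. The $j$th factor is $1+2z^{D_j}$ if $e_j=0$, and $2+z^{D_j}$ if $e_j=1$.

We keep only part of the output. Choose $kpK$ disjoint blocks $\{r,\dots,r+p\}$ in $\{1,\dots,L\}$. Divide their initial points $r$ into sets $J_{jh}$ of $K$ points each, where $1\le j\le k$ and $1\le h\le p$. Let
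$$
J=\bigcup_{j,h}\ \bigcup_{r\in J_{jh}}\{r,\ r+D_j+h\},\qquad X^e=(X^e_t)_{t\in J}.
$$
The elements of $J$ are distinct modulo $L$. The vector $X^e$ involves only those $y_t$ with $1\le t\le L+2\sum D_j=3^kL\le n$.

\begin{Lem}\label{key}
Let $y_t=v_t+\eta_t$, where $\{v_t\}$ is any stationary Gaussian sequence and $\{\eta_t\}$ is any i.i.d.\ sequence independent of it. Then the law of $X^e$ does not depend on $e$.
\end{Lem}

\begin{proof}
The contributions of $\{v_t\}$ and $\{\eta_t\}$ to $X^e$ are independent, so we treat them separately.

The first is Gaussian, and each coordinate has mean $3^k\E v_0$. Its covariances are determined by the spectral measure of $\{v_t\}$ and the modulus of the transfer polynomial on $|z|=1$. This modulus is free of $e$, since $|1+2z|=|2+z|$ for $|z|=1$.

The second has independent coordinates, because different $t\in J$ use different residue classes modulo $L$. Each coordinate is a weighted sum of $2^k$ of the $\eta_t$. For every $e$, the weight $2^l$ occurs in it exactly $\binom kl$ times.
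\end{proof}

Next we define a rule for guessing the key from a vector $x=(x_t)_{t\in J}$. Put
$$
\hat f_j(h,s,t)=\frac1K\sum_{r\in J_{jh}}\exp\{\ii(sx_r+tx_{r+D_j+h})\},\qquad
\|f\|^2=\sum_{h=1}^p\int_{[-1,1]^2}|f(h,s,t)|^2\,ds\,dt .
$$
Let $\hat e(x)$ be the key with
$$
\hat e_j(x)=I\big(\|\hat f_j-\hat f_{d+2}\|<\|\hat f_j-\hat f_{d+1}\|\big),\qquad j=1,\dots,d,
$$
where $I(\cdot)$ is the indicator. We draw a key at random and reject $H_\Phi$ if it is guessed correctly. Formally,
\begin{equation}\label{test}
T_n^\circ=2^{-d}\sum_eI\big(\hat e(X^e)=e\big),\qquad
T_n^*=T_n^\circ+\frac{\alpha-2^{-d}}{1-2^{-d}}\,(1-T_n^\circ).
\end{equation}

\begin{Th}\label{size}
Under the assumptions of Lemma~\ref{key}, $\E T_n^*=\alpha$ for every $n$. In particular, under $H_\Phi$ the size of $T_n^*$ equals $\alpha$ for all $n$, $\bb$, $\nu$, $\theta$, $\gamma$ and $\Pi$.
\end{Th}

\begin{proof}
Let $X$ have the common law of the vectors $X^e$. Then $\E T_n^\circ=2^{-d}\sum_e\Prob(\hat e(X)=e)=2^{-d}$.
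\end{proof}

\subsection{Power of the test}

As in \cite{B2,B3}, we consider mixture alternatives
\begin{equation}\label{alt}
G=(1-\rho_n)\Phi_\theta+\rho_nH,\qquad \Phi_\theta(x)=\Phi(x/\theta),\qquad0<\rho_n\le1 .
\end{equation}
Here $\theta$ and $H$ are fixed. The law $H$ has zero mean, finite positive variance and characteristic function $\varphi_H$. The other parameters may vary with $n$, subject to three conditions. We write $|\cdot|$ for the Euclidean norm.

\smallskip
\textbf{Condition (i).} The vectors $\bb=\bb_n$ are nonzero and stay in a compact subset of the stationarity region. They may tend to zero.

\textbf{Condition (ii).} Either (a) $\rho_n\equiv1$ and $H$ is not normal, or (b) $\rho_n\to0$ and $\varphi_H(t)$ is not of the form $(1+ct^2)e^{-\theta^2t^2/2}$.

\textbf{Condition (iii).} Either $\Pi$ is fixed and $\gamma_n\in[0,1]$ is arbitrary, or $\limsup\gamma_n<1/2$ and $\Pi=\Pi_n$ is arbitrary.

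\smallskip
Case (a) covers every fixed non-normal $G$. The laws excluded in case (b) only change $\theta$, to first order in $\rho_n$.

\begin{Th}\label{power}
Under \eqref{alt} and Conditions {\rm(i)--(iii)} there is a constant $C$ such that, for all large $n$,
$$
1-\E T_n^*\le\frac{C}{n\rho_n^2|\bb_n|^2}.
$$
\end{Th}

\begin{proof}
Write $v_t=\mu+u_t$ with $u_t=\sum_la_l\e_{t-l}$, where $a_l=0$ for $l<0$ and
\begin{equation}\label{rec}
a_l-\beta_1a_{l-1}-\dots-\beta_pa_{l-p}=I(l=0).
\end{equation}
On a compact subset of the stationarity region, $|a_l|\le Cq^l$ for some $q<1$. Hence, by \eqref{rec},
\begin{equation}\label{coef}
|a_l|\le C|\bb|q^l\quad(l\ge1),\qquad a_h=\beta_h+O(|\bb|^2)\quad(1\le h\le p).
\end{equation}

\emph{Step 1: concentration of $\hat f_j$.} Let $\Psi$ and $\Psi_h$ be the characteristic functions of $y_0$ and $(y_0,y_h)$. Define
\begin{align*}
f^{0}(h,s,t)&=\prod_{l=0}^{k-1}\big[\Psi(2^ls)\,\Psi_h(2^{l+1}s,2^lt)\,\Psi(2^{l+1}t)\big]^{\binom{k-1}l},\\
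f^{1}(h,s,t)&=\prod_{l=0}^{k-1}\big[\Psi(2^{l+1}s)\,\Psi_h(2^{l}s,2^{l+1}t)\,\Psi(2^{l}t)\big]^{\binom{k-1}l}.
\end{align*}
We claim that for $x=X^e$ and all $j\le k$,
\begin{equation}\label{conc}
\E\|\hat f_j-f^{e_j}\|^2\le C/n .
\end{equation}
Fix the digits $m_i$, $i\ne j$, in \eqref{filter}. Let $l$ of them differ from $e_i$, and put $r'=r+\sum_{i\ne j}m_iD_i$. The corresponding part of $sX^e_r+tX^e_{r+D_j+h}$ is $2^l$ times
$$
2^{e_j}s\,y_{r'}+\big(2^{1-e_j}s\,y_{r'+D_j}+2^{e_j}t\,y_{r'+D_j+h}\big)+2^{1-e_j}t\,y_{r'+2D_j+h}.
$$
It consists of two single observations and one pair. By uniqueness of ternary expansions, all $3\cdot2^{k-1}$ such groups are at least $L-p$ apart in time. They become independent when $u_t$ is replaced by $\sum_{l<L-p}a_l\e_{t-l}$, and this replacement changes each characteristic function involved by $O(q^L)$. So $\E\hat f_j=f^{e_j}+O(q^L)$, uniformly for $|s|,|t|\le1$.

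Each observation enters at most one summand of $\hat f_j(h,s,t)$, with a coefficient of modulus at most $2^k$. Resampling one $\eta_l$ changes $\hat f_j$ by at most $2/K$. Replacing $\e_l$ by an independent copy $\e_l'$ changes it by at most $2^kK^{-1}|\e_l-\e'_l|\sum_{i=1}^n|a_{i-l}|$. Since $\sum_l(\sum_{i=1}^n|a_{i-l}|)^2\le n(\sum_l|a_l|)^2$, the Efron--Stein inequality bounds the variance by $Cn/K^2=O(1/n)$. This proves \eqref{conc}.

Put $\Delta_n=\|f^0-f^1\|$. If $\|\hat f_j-f^{e_j}\|<\Delta_n/4$ for all $j\le k$, then $\hat e(X^e)=e$. By Chebyshev's inequality,
$$
1-\E T_n^*\le1-\E T_n^\circ\le C/(n\Delta_n^2).
$$
It remains to show that $\liminf\Delta_n/(\rho_n|\bb_n|)>0$. Suppose that this ratio tends to zero along a subsequence.

\emph{Step 2: a limiting functional equation.} Let $w(t)=\varphi_H(t)e^{\theta^2t^2/2}-1$. Near zero,
$$
\log\E e^{\ii t\e_1}=-\theta^2t^2/2+\rho_n\chi_n(t),\qquad \chi_n=\rho_n^{-1}\log(1+\rho_nw).
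$$
On a fixed neighbourhood of zero, $\chi_n\to\chi$ in $C^2$, where $\chi=\log(1+w)$ in case (a) and $\chi=w$ in case (b). In both cases $\chi(0)=\chi'(0)=0$.

By Condition (iii), the characteristic function of $\eta_0$ is bounded away from zero near the origin, uniformly for large $n$. The variance of $u_0$ is bounded. So $|f^1|\ge c>0$ on a small square centred at the origin that does not depend on $n$. We work on this square and shrink it when necessary.

Write $\Psi_h(s,t)=\Psi(s)\Psi(t)\exp C_h(s,t)$. The mean $\mu$ and the outliers cancel from $C_h$. This function vanishes on both axes, and
$$
\partial_s\partial_tC_h=-\theta^2\sum_la_la_{l+h}+\rho_n|\bb_n|F_{nh},\qquad
F_{nh}(s,t)=\sum_{l\ge0}a_l\frac{a_{l+h}}{|\bb_n|}\,\chi_n''(a_ls+a_{l+h}t).
$$
Pass to a further subsequence along which $\bb_n\to\bb$ and $a_l/|\bb_n|\to\omega_l$ for each $l\ge1$. By \eqref{coef}, $F_{nh}$ converges uniformly to the continuous function
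$$
F_h(s,t)=\sum_{l\ge0}a_l\,\omega_{l+h}\,\chi''(a_ls+a_{l+h}t).
$$
In this formula and in Step 3, the $a_l$ correspond to the limit $\bb$. Consequently
$$
A_{nh}(s,t)=\frac{C_h(2s,t)-C_h(s,2t)}{\rho_n|\bb_n|}
$$
converges uniformly to a function $A_h$ that vanishes on the axes and satisfies $\partial_s\partial_tA_h(s,t)=2[F_h(2s,t)-F_h(s,2t)]$.

Let $(SA)(s,t)=A(s,t)+A(2s,2t)$. From the definitions,
$$
f^0/f^1=\exp\{\rho_n|\bb_n|\,S^{k-1}A_{nh}\}.
$$
On a small square the exponent has modulus at most one, so $|f^0-f^1|\ge c'\rho_n|\bb_n|\,|S^{k-1}A_{nh}|$ there, with $c'>0$. Our supposition therefore gives $S^{k-1}A_h=0$ near the origin.

If $A$ is continuous, $A(0,0)=0$ and $SA=0$ near the origin, then $|A(s,t)|=|A(2^{-l}s,2^{-l}t)|\to0$ there. Applying this $k-1$ times, we get $A_h=0$, and so $F_h(2s,t)=F_h(s,2t)$ near the origin. Put $t=0$ or $s=0$ and use continuity. It follows that
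\begin{equation}\label{const}
F_h(s,0)\ \text{ and }\ F_h(0,s)\ \text{ are constant near }s=0,\qquad h=1,\dots,p .
\end{equation}

\emph{Step 3: $\chi''$ is constant near zero.} If $\bb=\bm0$, then $F_h(s,0)=\omega_h\chi''(s)$. By \eqref{coef}, $(\omega_1,\dots,\omega_p)$ is a unit vector, and the claim follows.

If $\bb\ne\bm0$, put $R_h(s)=\sum_la_la_{l+h}\chi''(a_ls)$ for $h\in\Z$. For $1\le h\le p$ we have $R_h(s)=|\bb|F_h(s,0)$ and $R_{-h}(s)=|\bb|F_h(0,s)$. These functions are constant by \eqref{const}. By \eqref{rec},
$$
R_h(s)-\sum_{i=1}^p\beta_iR_{h-i}(s)=a_{-h}\,\chi''(a_{-h}s).
$$
First take for $h$ the largest index with $\beta_h\ne0$. The right side vanishes, so $R_0$ is constant. Then $h=0$ shows that $\chi''$ is constant.

Thus $\chi(t)=ct^2$ near zero. A characteristic function that agrees with an entire function near zero agrees with it on the whole line \cite[Ch.~7]{Luk}. So $H$ is normal in case (a), and $\varphi_H(t)=(1+ct^2)e^{-\theta^2t^2/2}$ in case (b). Both contradict Condition (ii).
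\end{proof}

The non-randomized test $I(T_n^\circ=1)$ has size at most $\alpha$ and obeys the same power bound with $2^dC$ in place of $C$. The constant is large, and we make no claim of practical efficiency.

\subsection{A lower bound for exact tests of $H_\Phi$}

We first observe that exactness at small intensities forces exactness at all intensities.

\begin{Lem}\label{poly}
Let $T$ be exact for $H_{G_0}$. Then $\E T=\alpha$ whenever $y_t=v_t+\eta_t$, where $\{v_t\}$ satisfies $H_{G_0}$ and $\{\eta_t\}$ is an arbitrary i.i.d.\ sequence independent of it.
\end{Lem}

\begin{proof}
Conditioning on $\{z_t\}$ shows that $\E T$ is a polynomial in $\gamma_n$. It equals $\alpha$ on an interval, hence also at $\gamma_n=1$.
\end{proof}

In particular, at $\bb=\bm0$ an exact test of $H_\Phi$ has power $\alpha$ against every $G$ with a density. Indeed, the data are then i.i.d., and adding normal white noise of vanishing variance changes their law by $o(1)$ in total variation. The next theorem describes the loss of power for $\bb$ near zero.

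Let $\Lambda$ be a nondegenerate law with zero mean and bounded support, and let
\begin{equation}\label{shock}
H=\Phi_\theta*\Lambda .
\end{equation}
Then \eqref{alt} means that a fraction $\rho_n$ of the normal innovations receive a shock with law $\Lambda$. The function $\varphi_H(t)e^{\theta^2t^2/2}$ is the characteristic function of $\Lambda$. So $H$ is neither normal nor of the form excluded in Condition (ii)(b).

\begin{Th}\label{lower}
Let $T_n$ be any exact tests for $H_\Phi$, and let $\bb_n$ stay in a compact subset of the stationarity region. Under \eqref{alt} and \eqref{shock}, for all $n$, $\nu$, $\gamma$ and $\Pi$,
$$
|\E T_n-\alpha|\le Cn^{1/2}\rho_n|\bb_n| ,
$$
where $C$ depends only on $p$, $\theta$, $\Lambda$ and the compact set. Moreover, if $n^{1/2}\rho_n|\bb_n|$ is bounded, then $\limsup\E T_n<1$.
\end{Th}

\begin{proof}
We drop the index $n$ from $\rho_n$ and $\bb_n$. The idea is to move the shocks continuously from the innovations to the observations, where they count as outliers.

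Let $\zeta_t$ be i.i.d.\ with law $(1-\rho)\delta_0+\rho\Lambda$. Under the alternative the data vector can be written as
$$
v^\circ+\sum_{t\le n}\zeta_ta^{(t)}+\eta,\qquad a^{(t)}=(a_{i-t})_{i=1-p}^n ,
$$
with independent terms. Here $v^\circ$ is a segment of the Gaussian autoregression with parameters $\bb,\nu,\theta$. Put $\delta^{(t)}=(I(i=t))_{i=1-p}^n$.

Define a linear map $W$ as follows. It multiplies $(x_{1-p},\dots,x_0)$ by the inverse square root of the covariance matrix of $(v^\circ_{1-p},\dots,v_0^\circ)$. For $i\ge1$ it replaces $x_i$ by $\theta^{-1}(x_i-\sum_j\beta_jx_{i-j})$. This map is invertible, its operator norm is at most $C$, and $Z=W(v^\circ-\E v^\circ)$ is a standard normal vector. For $0\le\tau\le1$ let
$$
m_t=W(a^{(t)}-\delta^{(t)}),\qquad b_t=W\delta^{(t)}+\tau m_t,\qquad Y_\tau=Z+\sum_{t\le n}\zeta_tb_t .
$$
By \eqref{coef}, $|m_t|\le C|\bb|q^{\max(-t,0)}$ and $|b_t|\le C$. For $t\ge1$ we have $Wa^{(t)}=\theta^{-1}\delta^{(t)}$. So for these $t$ the vectors $m_t$ and $b_t$ are supported on the coordinates $t,\dots,t+p$.

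Put $\tilde T(x)=\E T_n(\E v^\circ+W^{-1}x+\eta)$ and $\pi(\tau)=\E\tilde T(Y_\tau)$. Then $\pi(1)$ is the power. By Lemma~\ref{poly}, applied to the noise $\zeta_t+\eta_t$, we have $\pi(0)=\alpha$. Differentiating the normal density conditionally on $\{\zeta_t\}$ gives
$$
\pi'(\tau)=\sum_{t\le n}\E\big[\tilde T(Y_\tau)\,\zeta_t\langle Z,m_t\rangle\big].
$$
The vector $Y_\tau$ is the sum of $V_t=Z+\zeta_tb_t$ and a vector independent of $(Z,\zeta_t)$. Hence
\begin{equation}\label{der}
\pi'(\tau)=\E[\tilde T(Y_\tau)\,U],\qquad U=\sum_{t\le n}U_t,\qquad U_t=\E\big[\zeta_t\langle Z,m_t\rangle\mid V_t\big].
\end{equation}
The $U_t$ are centred. For $t\ge1$, $U_t$ depends only on $\zeta_t,Z_t,\dots,Z_{t+p}$. So $U_1,\dots,U_n$ split into $p+1$ families of independent variables.

We claim that for $r\ge2$ the $L^r$ norms satisfy
\begin{equation}\label{mom}
\|U_t\|_r\le C_r\,\rho\,|m_t| .
\end{equation}
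For $\rho>1/2$ this follows from Jensen's inequality. Let $\rho\le1/2$, and let $\phi$ be the density of $Z$. The density $g$ of $V_t$ is at least $\phi/2$, and at $V_t=x$,
$$
U_t=\frac{\rho}{g(x)}\int\xi\langle x-\xi b_t,m_t\rangle\,\phi(x-\xi b_t)\,\Lambda(d\xi).
$$
Use Jensen's inequality and the identity $\phi(x-b)^r\phi(x)^{1-r}=e^{r(r-1)|b|^2/2}\phi(x-rb)$. They give
$$
\E|U_t|^r\le2^{r-1}\rho^r\iint|\xi\langle x-\xi b_t,m_t\rangle|^r\,e^{r(r-1)\xi^2|b_t|^2/2}\,\phi(x-r\xi b_t)\,dx\,\Lambda(d\xi).
$$
Since $\xi$ and $|b_t|$ are bounded, \eqref{mom} follows.

For independent centred variables $\lambda_i$ and $r\ge2$, Pinelis's form of Rosenthal's inequality \cite[Theorem 4.1]{Pin} gives, with an absolute constant $C_0$,
$$
\Big\|\sum\lambda_i\Big\|_r\le C_0\Big\{\sqrt r\,\Big\|\sum\lambda_i\Big\|_2+r\Big(\sum\E|\lambda_i|^r\Big)^{1/r}\Big\}.
$$
Apply it to each of the $p+1$ families, and use the triangle inequality for $t\le0$. With $C$ free of $r$, we obtain
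$$
\|U\|_r\le\big(C\sqrt{rn}+C_rn^{1/r}\big)\rho|\bb| .
$$
The case $r=2$ and \eqref{der} prove the first assertion.

Since $\E U=0$ and $0\le\tilde T\le1$, H\"older's inequality gives $|\pi'|\le(1-\pi)^{1-1/r}\|U\|_r$. If $n^{1/2}\rho|\bb|\le B$, integration over $\tau$ yields
$$
(1-\pi(1))^{1/r}\ge(1-\alpha)^{1/r}-CBr^{-1/2}-C_rBn^{1/r-1/2}.
$$
Fix $r>2$ with $CBr^{-1/2}\le(1-\alpha)/2$. The right side is then at least $(1-\alpha)/2-o(1)$, which proves the second assertion.
\end{proof}

The last argument also applies along subsequences. Together with Theorems~\ref{size} and~\ref{power} it gives the detection boundary.

\begin{Cor}
Assume \eqref{alt}, \eqref{shock} and Conditions {\rm(i)--(iii)}. Exact tests of $H_\Phi$ with power tending to one exist if and only if $n^{1/2}\rho_n|\bb_n|\to\infty$. In that case $T_n^*$ is such a test.
\end{Cor}

\subsection{Exact tests for a non-normal $G_0$}

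Put $N=n+p$ and number the observations $1,\dots,N$.

\begin{Th}\label{barrier}
Let $G_0$ be non-normal with all moments finite, and let $T$ be exact for $H_{G_0}$. Let $Y=(Y_1,\dots,Y_N)$ be a segment of any strictly stationary sequence, and assume that $Y$ has a density. Then
$$
\E T(Y)+\E T(-Y)=2\alpha .
$$
In particular, in the scheme \eqref{ar}--\eqref{obs} the power of $T$ is at most $2\alpha$ for every $G$ with a density and all $n$, $\bb$, $\nu$, $\gamma$, $\Pi$.
\end{Th}

The proof uses exactness only for $\nu=0$ and $\bb=(\beta,0,\dots,0)^T$ with $0<\beta<1$. We need some notation and two lemmas.

Let $u^\beta\in\R^N$ be a segment of this first order autoregression with innovation law $G_0$. Let $\mathcal P$ be the complex linear span of the polynomials
$$
M_{j,\beta}(s)=\E\langle s,u^\beta\rangle^j,\qquad s\in\R^N,\qquad j=0,2,4,\dots,\quad0<\beta<1 .
$$
To $s\in\R^N$ attach the polynomial $s(z)=\sum_ts_tz^{t-1}$. Write $s\sim s'$ if $s(z)=\pm z^ls'(z)$ for some $l\in\Z$, that is, if $s$ and $s'$ differ by a shift and a sign. By stationarity, every $M\in\mathcal P$ is constant on equivalence classes. The first lemma says that the values of $M$ obey no other linear relation. It is the only place where non-normality is used.

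\begin{Lem}\label{sep}
Let $G_0$ be as in Theorem~\ref{barrier}, and let $s^1,\dots,s^r\in\R^N$ be pairwise inequivalent. Then $M\mapsto(M(s^1),\dots,M(s^r))$ maps $\mathcal P$ onto $\mathbb C^r$.
\end{Lem}

\begin{proof}
Let $\kappa_j$ be the cumulants of $G_0$. Then $\kappa_j\ne0$ for infinitely many even $j$. Otherwise $\e_1-\e_2$ would have finitely many nonzero cumulants. Its moment series would converge everywhere, and its characteristic function would be the exponential of a polynomial. Such a law is normal by Marcinkiewicz's theorem. Its independent summands are then normal by Cram\'er's theorem, a contradiction. For both theorems see \cite{Luk}.

Let $\zeta_j=e^{2\pi\ii/j}$. We show that
\begin{equation}\label{roots}
s\not\sim s'\quad\Longrightarrow\quad s(\zeta_j)^j\ne s'(\zeta_j)^j\ \text{ for all large even }j .
\end{equation}
This is clear if one of the vectors is zero. Otherwise let $R(z)=s(z)/s'(z)$, and suppose that $R(\zeta_j)^j=1$ for infinitely many even $j$. Since $\zeta_j\to1$ and $R$ has real coefficients, $R$ is regular at $1$ and $R(1)=\pm1$. So near $x=0$ we may write $R(e^{\ii x})=\pm\exp\{\ii x\vartheta(x)\}$ with $\vartheta$ analytic. For those $j$, the numbers $\vartheta(2\pi/j)$ are integers. They converge, so they are eventually equal to one integer $l$. By the identity theorem $\vartheta\equiv l$, and $R(z)=\pm z^l$. This proves \eqref{roots}.

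Now suppose that $\sum_ic_iM(s^i)=0$ for all $M\in\mathcal P$. We must show that all $c_i$ vanish. In $\langle s,u^\beta\rangle$, the coefficient of $\e_t$ is $\beta^{1-t}s(\beta)$ for $t\le1$, and a polynomial in $\beta$ for $2\le t\le N$. So the $l$th cumulant of $\langle s,u^\beta\rangle$ is
\begin{equation}\label{cum}
\kappa_l\Big\{\frac{s(\beta)^l}{1-\beta^l}+\text{a polynomial in }\beta\Big\}.
\end{equation}
The moments are therefore rational in $\beta$, and the assumed relations extend to complex $\beta$.

Fix an even $j$ such that $\kappa_j\ne0$ and the numbers $x_i=s^i(\zeta_j)^j$ are distinct. The moment $M_{mj,\beta}(s)$ is a sum, over the partitions of $\{1,\dots,mj\}$, of products of cumulants whose orders are the block sizes. At $\beta=\zeta_j$, expression \eqref{cum} has at most a simple pole, and has none unless $j$ divides $l$. So only partitions into $m$ blocks of size $j$ can give a pole of order $m$. Hence
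$$
\lim_{\beta\to\zeta_j}(1-\beta^j)^mM_{mj,\beta}(s^i)=\frac{(mj)!}{m!\,(j!)^m}\,\kappa_j^m\,x_i^m .
$$
It follows that $\sum_ic_ix_i^m=0$ for $m=0,1,2,\dots$. This Vandermonde system forces $c_i=0$ for all $i$.
\end{proof}

Let $\mathcal A$ be the algebra of Fourier transforms $\hat w(s)=\int e^{\ii\langle s,x\rangle}w(x)\,dx$ of functions $w\in L^1(\R^N)$, with the norm $\|\hat w\|_{\mathcal A}=\|w\|_1$. We use two standard facts. Multiplication by the Fourier transform of a finite measure is an operator on $\mathcal A$ whose norm is at most the total variation of the measure. Also $C_c^\infty\subset\mathcal A$, and $\|f\|_{\mathcal A}\le C\|f\|_{C^{N+1}}$ for $f$ supported in a fixed compact set.

Below, $\sigma$ denotes a permutation of coordinates. A function or set is called symmetric if it is invariant under all $\sigma$. Define
\begin{align*}
\mathcal M&=\operatorname{span}\{gM:\ g\in C_c^\infty(\R^N)\text{ symmetric},\ M\in\mathcal P\},\\
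\mathcal C&=\{f\in C_c^\infty(\R^N):\ f(\sigma s)=f(s)\text{ whenever }\sigma s\sim s\}.
\end{align*}
Then $\mathcal M\subset\mathcal C$, and $\mathcal C$ is stable under multiplication by smooth symmetric functions.

\begin{Lem}\label{syn}
For $G_0$ as in Theorem~\ref{barrier}, $\mathcal C$ lies in the closure $\overline{\mathcal M}$ of $\mathcal M$ in $\mathcal A$.
\end{Lem}

\begin{proof}
Call a subspace a \emph{flat} if it is $\R^N$ or an intersection of hyperplanes of the forms $s_i=0$ and $s_i=\pm s_j$. Let $\Omega_m$ be the union of the flats of dimension at most $m$, with $\Omega_{-1}=\emptyset$. These sets are closed and symmetric. By downward induction on $m$ we prove the statement

\smallskip
$(P_m)$\quad every $f\in\mathcal C$ that vanishes on $\Omega_m$ belongs to $\overline{\mathcal M}$.

\smallskip\noindent
Here $(P_N)$ is trivial and $(P_{-1})$ is the lemma. Assume $(P_m)$ with $m\ge0$, and let $f\in\mathcal C$ vanish on $\Omega_{m-1}$.

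\emph{Step 1: we may assume that $f$ vanishes near $\Omega_{m-1}$.} This is the usual argument for Ditkin sets, cf.\ \cite[Ch.~7]{Rud}. Take $\psi\in C_c^\infty(\R)$ equal to one near zero. For a flat $V$ of dimension less than $m$, write $s=(s',s'')\in V\oplus V^\perp$ and put $\psi_V(s)=\psi(|s''|^2/\delta^2)$.

The function $\psi_V$ is the Fourier transform of a measure on $V^\perp$ whose total variation does not depend on $\delta$. For $s_i''\psi_V$ the corresponding total variation is $O(\delta)$. Since $f$ vanishes on $V$, Taylor's formula gives $f=\sum_is_i''f_i$ with $f_i\in C_c^\infty$. Hence $\|f\psi_V\|_{\mathcal A}=O(\delta)$.

Expanding the product over all such flats, we see that $f\prod_V(1-\psi_V)\to f$ in $\mathcal A$ as $\delta\to0$. The factor $\prod_V(1-\psi_V)$ is smooth, symmetric and zero near $\Omega_{m-1}$, as required.

\emph{Step 2: local interpolation.} We claim that each $s^0\notin\Omega_{m-1}$ has a symmetric open neighbourhood $O$ such that
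\begin{equation}\label{loc}
f=\sum_{i}c_iM_i\quad\text{on }O\cap\Omega_m ,
\end{equation}
for finitely many $M_i\in\mathcal P$ and smooth symmetric functions $c_i$ on $O$. If $s^0\notin\Omega_m$, take $O=\R^N\setminus\Omega_m$.

Otherwise the smallest flat $V$ containing $s^0$ has dimension $m$. Every flat through $s^0$ contains $V$. Comparing coefficients shows that $\{s:\sigma s\sim\sigma's\}$ is a finite union of flats, and $\{s:\sigma s=s\}$ is a flat. Therefore, for all $s\in V$,
\begin{equation}\label{flat}
\sigma s^0\sim\sigma's^0\ \Rightarrow\ \sigma s\sim\sigma's,\qquad\qquad \sigma s^0=s^0\ \Rightarrow\ \sigma s=s .
\end{equation}
Let $\sigma_1s^0,\dots,\sigma_rs^0$ represent the equivalence classes in the orbit of $s^0$. By Lemma~\ref{sep}, choose $M_i\in\mathcal P$ with $M_i(\sigma_js^0)=I(i=j)$. Take an open ball $B$ centred at $s^0$ and so small that
\begin{itemize}
\item the matrix $(M_i(\sigma_js))$ is invertible for $s\in B$;
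\item $B\cap\Omega_m=B\cap V$;
\item $\sigma B\cap B=\emptyset$ unless $\sigma s^0=s^0$.
\end{itemize}
The equations $f(\sigma_js)=\sum_ic_i(s)M_i(\sigma_js)$, $j=1,\dots,r$, define smooth functions $c_i$ on $B$. Since $f\in\mathcal C$, the first part of \eqref{flat} gives
$$
f(\sigma s)=\sum_ic_i(s)M_i(\sigma s)\qquad\text{for all $\sigma$ and all }s\in B\cap V .
$$
Average each $c_i$ over the permutations that fix $s^0$. By the second part of \eqref{flat}, this does not change $c_i$ on $B\cap V$. Now $c_i(\sigma s)=c_i(s)$ defines a smooth symmetric extension to $O=\bigcup_\sigma\sigma B$, and \eqref{loc} holds.

\emph{Step 3: gluing.} By Step 1, the compact set $\bigcup_\sigma\sigma(\operatorname{supp}f)$ does not meet $\Omega_{m-1}$. Cover it by finitely many of the sets $O$. Take functions $g_O\in C_c^\infty(O)$ whose sum is one on this compact set. After averaging over permutations, they are symmetric. Multiply the right sides of \eqref{loc} by $g_O$ and add. This gives $f_0\in\mathcal M$ with $f_0=f$ on $\Omega_m$. By $(P_m)$, $f-f_0\in\overline{\mathcal M}$. Hence $f\in\overline{\mathcal M}$, and $(P_{m-1})$ is proved.
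\end{proof}

\begin{proof}[Proof of Theorem~\ref{barrier}]
Define a continuous linear functional on $\mathcal A$ by $\ell(\hat w)=\int(T-\alpha)w\,dx$. Let $F_\beta$ be the characteristic function of $u^\beta$. Apply Lemma~\ref{poly} with noise of density $q$. It gives
\begin{equation}\label{ann}
\ell\big(g(\cdot)F_\beta(\theta\,\cdot)\big)=0,\qquad\theta>0,\quad0<\beta<1,
\end{equation}
for $g(s)=\prod_t\hat q(s_t)$. By homogeneity this holds for every nonnegative $q\in L^1(\R)$.

Take $q=\sum_{i=1}^N\lambda_iq_i$ with densities $q_i$ and $\lambda_i\ge0$, and extract the coefficient of $\lambda_1\cdots\lambda_N$. This extends \eqref{ann} to the symmetrization of $\hat q_1(s_1)\cdots\hat q_N(s_N)$. Products of densities span a dense subspace of $L^1(\R^N)$, so \eqref{ann} holds for every symmetric $g\in\mathcal A$.

Since $G_0$ has all moments, $F_\beta$ is smooth. For $g\in C_c^\infty$, the map $\theta\mapsto gF_\beta(\theta\,\cdot)$ is therefore infinitely differentiable from $\R$ into $\mathcal A$. Differentiating \eqref{ann} $j$ times at $\theta=0+$ gives $\ell(gM_{j,\beta})=0$. So $\ell$ vanishes on $\mathcal M$. By Lemma~\ref{syn}, it vanishes on $\mathcal C$.

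Let $Y^b_t=Y_tI(|Y_t|\le b)$. The function $F(s)=\E\cos\langle s,Y^b\rangle$ is smooth, and by stationarity it is constant on equivalence classes. So $gF\in\mathcal C$ and $\ell(gF)=0$ for every symmetric $g\in C_c^\infty$. The function $g(s)=e^{-\delta^2|s|^2/2}$ is the limit in $\mathcal A$ of its smooth radial truncations, so $\ell(gF)=0$ for it as well. With an independent standard normal vector $Z$, this reads
$$
\E T(Y^b+\delta Z)+\E T(-Y^b+\delta Z)=2\alpha .
$$
Let $b\to\infty$ and then $\delta\to0$. Since $Y$ has a density, the two laws converge in total variation to those of $Y$ and $-Y$. This proves the identity.

Finally, the sequence \eqref{obs} is stationary, and its segments have a density whenever $G$ has one. As $T\ge0$, the power is at most $2\alpha$.
\end{proof}

The constant $2$ cannot be lowered when $G_0$ is symmetric and $\alpha\le1/2$. Consider
$$
T=\alpha\Big\{1+\operatorname{sign}\sum_{1\le j\le n/2}(y_{2j}-y_{2j-1})^3\Big\}.
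$$
Under $H_{G_0}$, the vector of differences is the sum of two independent vectors, each distributed as its own negative. So $T$ is exact. Now take $\gamma=0$, $\bb=(\beta,0,\dots,0)^T$ with $0<\beta<1$, and innovations with a density and a finite positive third moment. Then
$$
\E(y_1-y_0)^3=\frac{3\beta(1-\beta)}{1-\beta^3}\,\E\e_1^3>0 ,
$$
and $\E T\to2\alpha$ by the ergodic theorem.

Theorems~\ref{size}, \ref{power} and \ref{barrier} combine into a characterization of the normal law.

\begin{Cor}
Let $\alpha<1/2$, and let $G_0$ have all moments finite. In the scheme \eqref{ar}--\eqref{obs}, there is a sequence of exact tests of $H_{G_0}$ that is consistent against at least one alternative with an innovation density if and only if $G_0$ is normal.
\end{Cor}

We do not know whether the moment assumption on $G_0$ can be removed.

\end{document}
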